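\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\cost}{\mathsf{c}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Traversing is quadratically faster than trailing:\\
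the round complexity of sampling along a smooth path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampler can \emph{trail} a path of distributions $\pi_t\propto e^{-\Psi_t}$, using only the potentials, as annealed Langevin dynamics do. It can also \emph{traverse} the path, using in addition a velocity field that generates it. We determine how much the velocity helps. Suppose that $\pi_0$ can be sampled, that the potentials are $L$-smooth, and that the velocity has kinetic energy (action) at most $\Ac$. We assume no convexity, no isoperimetry and no regularity of the velocity. Consider algorithms with polynomially many queries, in dimension at least logarithmic in the parameters. The worst-case number of adaptive rounds needed for Hellinger error $\epsilon\le 1/8$ is $\tilde\Theta(1+L\Ac/\epsilon^2)$ for trailing and $\tilde\Theta(1+\sqrt{L\Ac}/\epsilon)$ for traversing. If the velocity is known up to a squared $L^2$ error $\Ec\le\Ac$, it is $\tilde\Theta(1+\sqrt{L\Ac}/\epsilon+L\Ec/\epsilon^2)$. The upper bounds come from a jump process that solves any continuity equation of finite action exactly and never differentiates the velocity. For an exact velocity bounded by $B$, the whole algorithm consists of $\tilde\Oc(1+\sqrt{L}B)$ well-conditioned log-concave draws, with polylogarithmic dependence on $1/\epsilon$. The lower bounds hold for all algorithms in this model. In particular, without convexity, momentum cannot make trailing ballistic in the worst case, even with massive parallelism.
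\end{abstract}

\section{Introduction}
Our task is to draw a sample from a possibly multimodal density $\pi_1\propto e^{-\Psi_1}$ on $\R^d$. We are given a path $\pi_t\propto e^{-\Psi_t}$, $t\in[0,1]$, which starts at an easy distribution $\pi_0$ and is generated by some velocity field $b$:
\begin{equation}\label{eq:CE}
 \partial_t\pi_t+\nabla\cdot(\pi_t b_t)=0,\qquad \int_0^1\|b_t\|_{L^2(\pi_t)}^2\,\dd t\le \Ac .\tag{CE}
\end{equation}
The smallest admissible $\Ac$ is the Wasserstein \emph{action} of the path \citep[Theorem 8.3.1]{ags}.

\paragraph{Trailing versus traversing}
\citet{nfh} divide the samplers that follow such a path into two groups. Flows and diffusion models \emph{traverse} it: they know a velocity and stay on the path. Annealed Langevin dynamics \emph{trail} it: they know only the potentials and lag behind. Trailing asks for less information, but the known guarantee for overdamped dynamics requires a time proportional to the action, which scales as the \emph{square} of the length of the path \citep{gtc}. This is the behaviour of a random walk. For a fixed log-concave target, momentum replaces the random walk by ballistic motion \citep{clw,lu}. This motivated \citet{nfh} to study annealed underdamped Langevin dynamics. They analyze log-concave paths and leave the non-convex case to future work.

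Two questions arise from their comparison. Can a trailing sampler, with momentum or any other device, be ballistic on non-convex paths? And is traversing ballistic? The second is less obvious than it looks. The cost of integrating $\dot x=b_t(x)$ depends on the regularity of $b$. The action does not control this regularity, and for a learned velocity it is hard to control at all. We show that in the worst case the first answer is no and the second is yes.

\paragraph{A case for flips}
Instead of moving a particle along the velocity, we let the velocity decide \emph{when} the particle jumps. Our state is $P=X+\sqrt\eta\,V$, where $X$ is a position and $V$ a Gaussian momentum. Given a field $u$, which we call the \emph{guide}, and a base rate $\Lambda\ge0$, we keep $X$ in equilibrium given $P$ and reverse the momentum:
\begin{equation}\label{eq:flip}
 P\longmapsto 2X-P\qquad\text{at rate}\qquad \Lambda+\frac1\eta\inner{X-P}{u_t(X)}_+ .\tag{FLIP}
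\end{equation}
The choice $u=0$ gives a trailing sampler. The choice $u=b$ follows the path exactly. In between, an error in $u$ only changes jump rates, so Girsanov's theorem applies directly.

\paragraph{Contributions.}
Let $\Ec\le\Ac$ bound the squared $L^2$ error of the guide, integrated along the path. A \emph{round} is a batch of simultaneous queries to $\Psi$, $\nabla\Psi$ and $u$.

\begin{theorem}[continuous time, informal, see Theorem~\ref{thm:cont}]
Assume only \eqref{eq:CE}, and start on the path. With $u=b$, the process \eqref{eq:flip} samples $\pi_1$ exactly and makes at most $\Lambda+\sqrt{\Ac/(2\eta)}$ flips on average. With any guide and $\Lambda>0$, its output $X$ satisfies $\KL(\pi_1|\law(X))\le\Ec/(2\eta\Lambda)$.
\end{theorem}

\begin{theorem}[complexity, informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Let the potentials be $L$-smooth, let $\pi_0$ be samplable, let $|u|\le B\le\infty$, and let $\epsilon\le1/8$. Among algorithms with polynomially many queries, and in dimension at least logarithmic in the parameters, the worst-case number of rounds needed for Hellinger error $\epsilon$ equals, up to polylogarithmic factors,
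\begin{equation}\label{eq:D}
 \sD\coloneqq 1+\min\Big\{\frac{\sqrt{L\Ac}}{\epsilon},\,\sqrt L B\Big\}+\frac{L\Ec}{\epsilon^2}.
\end{equation}
\end{theorem}

Trailing is the case $B=0$, $\Ec=\Ac$, and costs $L\Ac/\epsilon^2$. Traversing is the case $\Ec=0$, and without a bound on the speed it costs $\sqrt{L\Ac}/\epsilon$. The gap is a square root in all three parameters. In general, the known part of the velocity is paid for by its norm and the unknown part by its squared norm.

The gap also appears in the total number of queries. Consider $L$-smooth paths with $|b|\le B$. If $b$ is known, then $\tilde\Oc(1+\sqrt LB)$ draws from log-concave densities of condition number $3$ suffice, with polylogarithmic dependence on $1/\epsilon$. If $b$ is unknown, then $\tilde\Omega(LB^2)$ queries are necessary, already at constant accuracy and in logarithmic dimension.

\paragraph{Organization of the Article}
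Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:ass} fixes the model. Sections~\ref{sec:cont} and~\ref{sec:disc} treat the flip process and its implementation. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:concl} the limitations. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
\paragraph{Trailing}
\citet{gtc} introduced the action into the analysis of annealing. For smooth potentials and a family of geometric paths they obtained $\tilde\Oc(dL^2\Ac^2/\epsilon^6)$ queries for backward KL error $\epsilon^2$. \citet{cad} treated diffusion paths. \citet{nfh} obtained $\tilde\Oc(\epsilon^{-2})$ underdamped steps in total variation under strong convexity. On finite state spaces, \citet{he} bound the error of annealing with Poisson update times by a discrete action divided by the number of updates. Our KL bound for $u=0$ is in the spirit of these results, and we take from \citet{gtc} the idea of comparing with a reference process that stays on the path.

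\paragraph{Traversing}
Adding a velocity to annealed dynamics goes back to \citet{vj}; see \citet{nets} for learned velocities. Error bounds for general flows typically assume that the velocity is Lipschitz \citep[e.g.,][]{bdd}. The Gaussian convolution path has more structure. There, $\tilde\Theta(\sqrt d)$ accurate score queries are necessary \citep{xp} and sufficient \citep{settle}, without smoothness. Our results concern arbitrary smooth paths and are not comparable with these.

\paragraph{Proximal and jump samplers}
Drawing $X$ given $P$ is the restricted Gaussian oracle of \citet{lst}. The reflection $P\mapsto2X-P$ is used by \citet{ygc} to accelerate sampling from a fixed target. Rates given by the positive part of a flux are familiar from bouncy samplers \citep{bvd}. They have also been used to realize prescribed marginals by jumps, by \citet{bell} and in generator matching \citep{gm}. Our non-explosion argument follows the domination idea of \citet{gt}. The implementation uses thinning \citep{ls} and speculative evaluation \citep{brockwell}.

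\paragraph{Parallel complexity}
Well-conditioned log-concave sampling takes polylogarithmically many rounds \citep{acv}, and $\Omega(\log d)$ rounds are necessary \citep{dogariu}. \citet{kw} prove polynomial round lower bounds for diffusion sampling with approximate scores. Our oracles are exact. Hiding a layered graph behind random names is an idea of \citet{childs}.

\paragraph{Putting the present article into context}
To our knowledge, two things are new. The first is the exact representation of a general continuity equation by flips, with the resulting ballistic complexity for velocities that are merely measurable. The second is a lower bound on rounds in terms of the action. Together they give \eqref{eq:D}.

\section{Notation and Assumptions}\label{sec:ass}
\paragraph{Notation}
Our time $t$ corresponds to $1-\tau$ in \citet{nfh}. We identify measures with their densities. For finite measures, $|\mu|$ is the total mass and $H^2(\mu,\nu)=\int(\sqrt{\dd\mu}-\sqrt{\dd\nu})^2$. The Hellinger distance $H$ is a metric and satisfies the data processing inequality. For probability measures,
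\[
 \|\mu-\nu\|_{\mathrm{TV}}\le H(\mu,\nu),\qquad H^2(\mu,\nu)\le2\|\mu-\nu\|_{\mathrm{TV}},\qquad H^2(\mu,\nu)\le\KL(\mu|\nu).
\]
The letters $c,C$ denote positive absolute constants. The symbol $\tilde\Oc$ hides powers of $\log(ed\sD/\epsilon)$.

For $\eta>0$, let $\varphi_\eta$ be the density of $\mathcal N(0,\eta I_d)$ and put
\[
 \rho_t=\pi_t*\varphi_\eta,\qquad R_t(p,\dd x)=\frac{\varphi_\eta(p-x)\,\pi_t(\dd x)}{\rho_t(p)} .
\]
We write $\E_t$ for expectation over $(X,P)$, where $X\sim\pi_t$ and $P=X+\sqrt\eta V$ with an independent standard Gaussian $V$. Equivalently, $P\sim\rho_t$ and $X\sim R_t(P,\cdot)$.

\begin{assumption}[Path]\label{ass:path}
The curve $(\pi_t)_{t\in[0,1]}$ is weakly continuous, and \eqref{eq:CE} holds in the sense of distributions for a Borel field $b$. The field $b$ need not be the minimal one.
\end{assumption}
\begin{assumption}[Guide]\label{ass:guide}
The field $u$ is Borel, $|u|\le B$ with $B\in[0,\infty]$, and $\int_0^1\|b_t-u_t\|^2_{L^2(\pi_t)}\dd t\le\Ec$ with $\Ec\le\Ac$.
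\end{assumption}
The restriction $\Ec\le\Ac$ loses nothing, since a worse guide can be replaced by $0$.
\begin{assumption}[Potential]\label{ass:pot}
We have $\pi_t\propto e^{-\Psi_t}$, where $\Psi$ is jointly continuous, $\Psi_t\in C^2(\R^d)$ and $-LI\preceq\nabla^2\Psi_t\preceq LI$.
\end{assumption}

\paragraph{Oracle model}
An algorithm knows $d,L,\Ac,\Ec,B,\epsilon$ and the distribution $\pi_0$, which it can sample for free. A query $(t,x)$ returns $\Psi_t(x)$, $\nabla\Psi_t(x)$ and $u_t(x)$. The queries of a round may depend on the algorithm's randomness and on the answers of earlier rounds. An algorithm is \emph{$\epsilon$-accurate} on an instance if its output $X$ satisfies $H(\pi_1,\law(X))\le\epsilon$.

\section{Continuous Time Analysis}\label{sec:cont}
\subsection{Warmup: Guided Langevin dynamics}
Formally, the diffusion
\[
 \dd X_t=\{u_t(X_t)-\Lambda\nabla\Psi_t(X_t)\}\dd t+\sqrt{2\Lambda}\,\dd W_t
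\]
has marginals $\pi_t$ if $u=b$. Girsanov's theorem then bounds the backward KL error for general $u$ by $\Ec/(4\Lambda)$. This is the dependence on $\Ec$ that we want. The difficulty is the simulation: freezing the drift over a step changes $u_t(X_t)$ by an amount that our assumptions do not control. The underdamped reference process of \citet{nfh}, which has $\dd X_t=(b_t(X_t)+V_t)\dd t$, has the same difficulty.

We keep their phase-space law $\pi_t\otimes\mathcal N(0,I_d)$ and work, as they do, with a coordinate of the form $P=X+\sqrt\eta V$. In this coordinate, integration by parts moves the derivative in \eqref{eq:CE} onto the Gaussian:
\begin{equation}\label{eq:key}
 \partial_t\rho_t(p)=\int\frac{\inner{p-x}{b_t(x)}}{\eta}\,\varphi_\eta(p-x)\,\pi_t(\dd x).
\end{equation}
For fixed $x$, the integrand is odd in $p-x$. Hence the mass that it removes at $p$ is exactly the mass that it adds at $2x-p$.

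\subsection{The flip process}
\subsubsection{Setup}
Let $K_t(p,\dd x)$ be kernels with $\int_0^1|K_t(p)|\dd t<\infty$ for every $p$. The \emph{flip process with kernel $K$} starts from $P_0\sim\rho_0$. While in state $p$, it produces a mark $x$ with intensity $K_t(p,\dd x)\dd t$, and then jumps to $2x-p$. Let $N$ be the number of flips in $[0,1]$. If $N=\infty$, the process and its output are sent to a cemetery state. On $\{N=n\}$, the law of the initial state, the flip times and the marks is
\begin{equation}\label{eq:lik}
 \rho_0(\dd p_0)\,\exp\Big(-\int_0^1|K_t(P_t)|\dd t\Big)\prod_{i=1}^nK_{t_i}(P_{t_i-},\dd x_i)\,\dd t_i .
\end{equation}
For $w\in\{b,u\}$ define
\[
 k^w_t(x,p)=\frac{\inner{x-p}{w_t(x)}_+}{\eta},\qquad \lambda^w_t=\Lambda+k^w_t,\qquad K^w_t(p,\dd x)=\lambda_t^w(x,p)R_t(p,\dd x).
\]
The process \eqref{eq:flip} has kernel $K^u$. The \emph{reference process} has kernel $K^b$, and we denote its law by $\Pp$. In both cases the output is a draw from $R_1(P_1,\cdot)$.

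\subsubsection{Convergence analysis}
\begin{theorem}[Exactness and stability]\label{thm:cont}
Let Assumptions~\ref{ass:path} and~\ref{ass:guide} hold, and let $\eta>0$, $\Lambda\ge0$.
\begin{enumerate}
\item The reference process does not explode, and $P_t\sim\rho_t$ for all $t$. Its output has law $\pi_1$. Moreover, for all $y,s>0$,
\begin{equation}\label{eq:count}
 \E_\Pp N\le\Lambda+\sqrt{\frac{\Ac}{2\eta}},\qquad \Pp(N>2\Lambda+2y+s)\le\frac{\Ac}{2\eta y^2}+e^{-s}.
\end{equation}
\item If $\Lambda>0$, the output $X$ of \eqref{eq:flip} satisfies
\[
 \KL(\pi_1|\law(X))\le\frac{\Ec}{2\eta\Lambda}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:cont}.
\begin{remark}
The theorem uses no property of the potentials, and the dimension does not appear in it. Smoothness is needed only to draw from $R_t$. For $\eta=1/(2L)$, the potential of $R_t(p,\cdot)$ has Hessian between $LI$ and $3LI$.
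\end{remark}

\section{Discrete Time Analysis}\label{sec:disc}
Fix a rate $\Gamma\ge\Lambda>0$ and Markov kernels $S_t$ approximating $R_t$. The algorithm is as follows.
\begin{enumerate}
\item Draw $P\sim\rho_0$ and the points of a Poisson process of rate $\Gamma$ on $[0,1]$. We call these points \emph{proposals}.
\item At each proposal $t$, in increasing order, draw $X\sim S_t(P,\cdot)$. With probability $\min\{1,\lambda^u_t(X,P)/\Gamma\}$, replace $P$ by $2X-P$.
\item Return a draw from $S_1(P,\cdot)$.
\end{enumerate}
The accepted proposals form the flip process with kernel $(\lambda^u_t\wedge\Gamma)S_t$. We denote its law by $\Pp'$.

\begin{lemma}[Implementation error]\label{lem:disc}
Let Assumptions~\ref{ass:path} and~\ref{ass:guide} hold, and put $\theta=\sup_t\E_tH^2(R_t(P,\cdot),S_t(P,\cdot))$. Then
\[
 H^2(\Pp,\Pp')\le\frac{3\Ec}{\eta\Lambda}+24\int_0^1\E_t(\lambda^u_t-\Gamma)_+\,\dd t+24\,\Gamma\theta .
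\]
\end{lemma}

A rejected proposal leaves the state unchanged. All proposals up to the next flip can therefore be evaluated in parallel, and the number of rounds is governed by the number of flips.

To count queries, let $\cost(d)\ge1$ have the following property. Any density whose potential is strongly convex and smooth with condition number $3$, and has a known minimizer, can be sampled to total variation error $\delta$ with $\cost(d)\operatorname{polylog}(d/\delta)$ expected first-order queries. One can take $\cost(d)=\sqrt d$ \citep{fyc,ac}, and $\cost(d)=d^{1/4}$ by \citet{ygc}.

\begin{theorem}[Complexity]\label{thm:upper}
Let Assumptions~\ref{ass:path}--\ref{ass:pot} hold and let $\epsilon\in(0,1)$. Define $\sD$ by \eqref{eq:D} and put
\[
 \sW=1+\min\Big\{\frac{L\Ac}{\epsilon^2},\sqrt LB\Big\}+\frac{L\Ec}{\epsilon^2}.
\]
\begin{enumerate}
\item There is an $\epsilon$-accurate algorithm which, in every execution, uses $\tilde\Oc(\sD)$ rounds and $\operatorname{poly}(d,\sD,1/\epsilon)$ queries.
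\item There is an $\epsilon$-accurate algorithm which uses $\tilde\Oc(\sW)$ evaluations of $u$ and $\tilde\Oc(\sW)$ approximate draws from log-concave densities of condition number $3$. It makes $\tilde\Oc(\cost(d)\sW)$ queries in expectation.
\end{enumerate}
\end{theorem}
Both statements are proved in Appendix~\ref{app:disc}. Note that $\sW\le\sD$ whenever $B\le\sqrt\Ac/\epsilon$. For $u=b$ we have $\sW\le1+\sqrt LB$, which does not involve $\epsilon$.

\section{Lower Bounds}\label{sec:lower}
\begin{theorem}[Round lower bounds]\label{thm:lower}
Consider a randomized algorithm which makes at most $Q\ge1$ queries in at most $r$ rounds.
\begin{enumerate}
\item Let $\epsilon\le1/8$, $\ell=\log(eQ\sD/\epsilon)$ and $d\ge C\ell$. Suppose the algorithm is $\epsilon$-accurate on all instances that satisfy Assumptions~\ref{ass:path}--\ref{ass:pot} and have Gaussian $\pi_0$. Then
\[
 r+1\ge c\,\sD/\ell^4 .
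\]
\item Let $B_*>0$, $\ell=\log(8eQ(1+\sqrt LB_*))$ and $d\ge C\ell$. Suppose the algorithm receives the guide $u=0$ and is $\frac18$-accurate on all $L$-smooth paths with Gaussian $\pi_0$ and $|b|\le B_*$. Then
\[
 r+1\ge c\,LB_*^2/\ell^5 .
\]
\end{enumerate}
\end{theorem}
The theorem applies to any discretization of annealed underdamped Langevin dynamics, whatever the friction, schedule or integrator. It also applies to population methods and parallel-in-time schemes. Allowing $Q=\exp(\sD^{o(1)})$ queries does not change the exponent of $\sD$.

The hard path gradually fills a network of thin tubes around a random graph with about $3h$ layers. Mass enters at the bottom layer and travels through $\Oc(h)$ layers, so the action is of order $h^2$, up to logarithms and the mass moved. All tubes are filled at the same pace, so their potential does not show which edges lead upward. A trailing sampler therefore performs a random walk on the layers. The velocity reveals the direction, but one round still advances by only one layer.

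\begin{proposition}[Hard paths]\label{prop:hard}
Let $h\ge2$ and $Q\ge1$ be integers. Let $\epsilon\le1/8$, $L>0$, $\ell\ge\log(eQh/\epsilon)$ and $d\ge C\ell$. There is a finite family of $L$-smooth paths with a common Gaussian $\pi_0$, whose velocities satisfy
\begin{equation}\label{eq:hard}
 L\int_0^1\|b_t\|^2_{L^2(\pi_t)}\dd t\le C\epsilon^2h^2\ell^3,\qquad \sqrt L\,\sup|b|\le Ch\ell^2,
\end{equation}
such that an algorithm with at most $Q$ queries in $r$ rounds fails to be $\epsilon$-accurate on some member of the family in each of the following cases:
\[
 \text{(a)}\quad u=b\ \text{ and }\ r+1\le2h;\qquad\qquad \text{(b)}\quad u=0\ \text{ and }\ r+1\le ch^2/\ell .
\]
\end{proposition}
The proofs are in Appendix~\ref{app:lower}.

\section{Conclusion, limitations and future work}\label{sec:concl}
For smooth paths without convexity, the worst-case number of rounds is linear in the action for trailing and is its square root for traversing. The faster rate needs only pointwise values of the velocity, together with the potentials. An approximate velocity interpolates between the two rates, and the flip process attains the whole trade-off up to logarithms.

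\paragraph{Limitations}
The matching bounds concern rounds. For total queries, they match up to $\cost(d)$ and logarithms when $B\le\sqrt\Ac/\epsilon$. For an exact but unbounded velocity, we bound the work only by $\tilde\Oc(\cost(d)(1+L\Ac/\epsilon^2))$, and we do not know whether this can be improved.

The dependence on $\epsilon$ is sharp in Hellinger distance. The upper bounds carry over to total variation and the lower bounds to KL error $\epsilon^2$, but we claim no sharpness in total variation. We assume exact potentials and a global smoothness constant. The lower bounds say nothing about log-concave paths or fixed dimension, and the velocity they supply need not be the minimal one.

\paragraph{Future work}
Lemma~\ref{lem:disc} measures the error of $S_t$ under the true path. This makes it a natural starting point for learned scores. It would also be interesting to identify paths for which a good guide can be computed from the potentials. By Theorem~\ref{thm:lower}, this cannot be done in few rounds in general.

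\paragraph{AI use}
This article, including its proofs, was produced by the AI model Claude.

\appendix
\section{Proofs of the main results}
\subsection{Continuous Time}\label{app:cont}
\subsubsection{Preliminary estimates}
The function $t\mapsto\rho_t(p)$ is continuous and positive. Since $\varphi_\eta(z)(1+|z|)$ is bounded,
\[
 \rho_t(p)|K^w_t(p)|\le C_{d,\eta}\big(\Lambda+\|w_t\|_{L^1(\pi_t)}\big).
\]
Hence $\int_0^1|K^w_t(p)|\dd t<\infty$ for every $p$, and the flip processes are well defined.

For real $\alpha,\beta$ we have $(\alpha_+-\beta_+)^2+(\alpha_--\beta_-)^2\le(\alpha-\beta)^2$. Together with the symmetry $V\mapsto-V$, this gives
\begin{equation}\label{eq:mom}
 \E_t(k^w_t)^2=\frac{\|w_t\|^2_{L^2(\pi_t)}}{2\eta},\qquad \E_t(k^b_t-k^u_t)^2\le\frac{\|b_t-u_t\|^2_{L^2(\pi_t)}}{2\eta}.
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:cont}}
\begin{proof}
\emph{The forward equation.}
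Test functions that are smooth and bounded with bounded gradient are admissible in \eqref{eq:CE}, by truncation. Taking $x\mapsto\varphi_\eta(p-x)$ shows that, for every $p$, the map $t\mapsto\rho_t(p)$ is absolutely continuous and satisfies \eqref{eq:key}.

Write $\bar\lambda_t(p)=|K^b_t(p)|$. For a measure $\mu$, let $\mathcal J_t\mu$ be the image of $\mu(\dd p)K_t^b(p,\dd x)$ under $(p,x)\mapsto2x-p$. Since $\varphi_\eta$ is even,
\begin{align*}
 (\mathcal J_t\rho_t)(p)&=\int\lambda^b_t(x,2x-p)\,\varphi_\eta(p-x)\,\pi_t(\dd x),\\
 \bar\lambda_t(p)\rho_t(p)&=\int\lambda^b_t(x,p)\,\varphi_\eta(p-x)\,\pi_t(\dd x).
\end{align*}
Moreover $\lambda^b_t(x,2x-p)-\lambda_t^b(x,p)=\inner{p-x}{b_t(x)}/\eta$. Thus \eqref{eq:key} reads $\partial_t\rho_t=\mathcal J_t\rho_t-\bar\lambda_t\rho_t$. By variation of constants, $\rho$ is a fixed point of the order-preserving map
\[
 (\mathcal F\mu)_t=e^{-\int_0^t\bar\lambda_\sigma\dd\sigma}\rho_0+\int_0^te^{-\int_s^t\bar\lambda_\sigma\dd\sigma}\,\mathcal J_s\mu_s\,\dd s .
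\]

\emph{Marginals.}
Let $\mu^n_t$ be the law of $P_t$ restricted to the event that at most $n$ flips occur in $[0,t]$, and let $\mu^{-1}=0$. Decomposing at the last flip gives $\mu^{n}=\mathcal F\mu^{n-1}$. By induction, $\mu^n_t\le\rho_t$. The first $n+1$ flips are those preceded by at most $n$ flips. Hence, by \eqref{eq:mom} and Cauchy--Schwarz,
\[
 \E_\Pp[N\wedge(n+1)]=\int_0^1\!\!\int\bar\lambda_t\,\dd\mu^n_t\,\dd t\le\int_0^1\E_t\lambda^b_t\,\dd t\le\Lambda+\sqrt{\frac\Ac{2\eta}} .
\]
Letting $n\to\infty$ proves non-explosion and the first bound in \eqref{eq:count}. Then $\law(P_t)=\lim_n\mu^n_t$ is a probability measure dominated by $\rho_t$, so it equals $\rho_t$. The output has law $\rho_1R_1=\pi_1$.

\emph{Tail of $N$.}
Let $N_t$ count the flips in $[0,t]$ and put $I=\int_0^1(\bar\lambda_t(P_t)-\Lambda)\dd t$. Jensen's inequality and \eqref{eq:mom} give $\E_\Pp I^2\le\Ac/(2\eta)$. The process $\exp(N_t-(e-1)\int_0^t\bar\lambda_s(P_s)\dd s)$ is a nonnegative local martingale, and $e-1\le2$. Hence $\Pp(N>2\Lambda+2I+s)\le e^{-s}$. Markov's inequality for $I^2$ completes \eqref{eq:count}.

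\emph{Stability.}
Let $\Pp^u$ be the law of \eqref{eq:flip}. Since $\lambda^u\ge\Lambda>0$ and $N<\infty$ under $\Pp$, formula \eqref{eq:lik} gives $\Pp\ll\Pp^u$ and
\[
 \log\frac{\dd\Pp}{\dd\Pp^u}=\sum_{i\le N}\log\frac{\lambda^b_{t_i}}{\lambda^u_{t_i}}(x_i,P_{t_i-})-\int_0^1\big(|K^b_t(P_t)|-|K^u_t(P_t)|\big)\dd t .
\]
Both terms are $\Pp$-integrable, by \eqref{eq:mom} and the bound $\lambda^b|\log(\lambda^b/\lambda^u)|\le\lambda^b|\lambda^b-\lambda^u|/\Lambda$. We compensate the sum and use $P_t\sim\rho_t$ and $\log z\le z-1$:
\[
 \KL(\Pp|\Pp^u)=\int_0^1\E_t\Big[\lambda^b_t\log\frac{\lambda^b_t}{\lambda^u_t}-\lambda^b_t+\lambda^u_t\Big]\dd t\le\int_0^1\E_t\frac{(k^b_t-k^u_t)^2}{\Lambda}\dd t\le\frac{\Ec}{2\eta\Lambda}.
\]
Both outputs are obtained by applying the same kernel, so data processing finishes the proof.
\end{proof}

\subsection{Discretization}\label{app:disc}
\subsubsection{Proof of Lemma~\ref{lem:disc}}
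\begin{proof}
Fix $(t,p)$ and pass from $\lambda^bR$ to $(\lambda^u\wedge\Gamma)S$ through $\lambda^uR$ and $(\lambda^u\wedge\Gamma)R$. Since $\lambda^b,\lambda^u\ge\Lambda$, the triangle inequality gives
\[
 \tfrac13H^2\big(\lambda^bR,(\lambda^u\wedge\Gamma)S\big)\le\int\frac{(k^b-k^u)^2}{4\Lambda}\dd R+\int(\lambda^u-\Gamma)_+\dd R+\Gamma H^2(R,S).
\]
Insert this into Lemma~\ref{lem:chain}, and use $P_t\sim\rho_t$ under $\Pp$ together with \eqref{eq:mom}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\emph{Parameters.}
Put $\eta=1/(2L)$, $\zeta=\epsilon^2/144$ and $\sigma=\sqrt{2L}B$. Choose
\[
 \Lambda=1+\frac{L\Ec}\zeta,\qquad \Gamma=\Lambda+\min\Big\{1+\frac{L\Ac}{\zeta},\ \sigma\sqrt{2\log(e+\sigma/\zeta)}\Big\}.
\]
Take $S_t$ from Lemma~\ref{lem:rgo}, with $\theta\le\zeta/\Gamma$.

We claim that $\mathcal T\coloneqq\int_0^1\E_t(\lambda_t^u-\Gamma)_+\dd t\le\zeta$. If $B=0$, then $\mathcal T=0$. Otherwise let $y=\Gamma-\Lambda>0$. We have $(k-y)_+\le k^2/(4y)$ and $\int_0^1\|u_t\|^2_{L^2(\pi_t)}\dd t\le4\Ac$, so \eqref{eq:mom} gives $\mathcal T\le L\Ac/y$. If $B<\infty$, then given $X$ the variable $k^u$ is the positive part of a centered Gaussian with standard deviation at most $\sigma$. Hence also $\mathcal T\le\sigma e^{-y^2/(2\sigma^2)}$. One of these two bounds is at most $\zeta$, which proves the claim. Lemma~\ref{lem:disc} now yields $H^2(\Pp,\Pp')\le54\zeta$.

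\emph{Caps and accuracy.}
We stop the algorithm and return $0$ if the number of flips exceeds $N_1$, or if the number of proposals exceeds $N_2$, where
\[
 N_1=2\Lambda+2\sqrt{L\Ac/\zeta}+\log(1/\zeta),\qquad N_2=2\Gamma+\log(1/\zeta).
\]
By \eqref{eq:count}, $\Pp(N>N_1)\le2\zeta$. By the Chernoff bound, a Poisson variable of mean $\Gamma$ exceeds $N_2$ with probability at most $\zeta$.

Start from the output of the reference process, which has law $\pi_1$, and make four changes in turn.
\begin{itemize}
\item Replacing $R_1$ by $S_1$ moves the output law by at most $\sqrt\theta\le\sqrt\zeta$ in $H$.
\item Imposing the cap $N_1$ moves it by at most $\sqrt{4\zeta}$.
\item Replacing $\Pp$ by $\Pp'$ moves it by at most $\sqrt{54\zeta}$.
\item Imposing the cap $N_2$ moves it by at most $\sqrt{2\zeta}$.
\end{itemize}
The total is at most $12\sqrt\zeta=\epsilon$.

\emph{Queries.}
The algorithm uses at most $N_2+1=\tilde\Oc(\sW)$ draws from the kernels $S_t$ and at most $N_2$ evaluations of $u$. The sequential version of Lemma~\ref{lem:rgo} gives the second statement.

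\emph{Rounds.}
From the current state, evaluate the next $1,2,4,\dots$ proposals in successive parallel batches, until one is accepted or none is left. Perform the first accepted flip. Discard the evaluations of later proposals, and continue from the next proposal with fresh randomness. This procedure has the same law as the sequential algorithm, and it at most doubles the number of evaluations.

Each flip takes $\Oc(\log N_2)$ batches, and there are at most $\min\{N_1,N_2\}+1=\tilde\Oc(\sD)$ flips. By the parallel version of Lemma~\ref{lem:rgo}, a batch takes $\tilde\Oc(1)$ rounds. Since $\sW\le2\sD^2$, the number of queries is polynomial in $d,\sD,1/\epsilon$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}
\subsubsection{A hidden layered graph}
Let $h\ge2$ and $n=3h+1$. Take $n$ layers of $M$ vertices each. Join consecutive layers by two uniformly random perfect matchings, all independent. Parallel edges are allowed. The vertices of layer $1$ carry fixed \emph{public} names. All other vertices receive distinct, uniformly random names from a separate pool of $M'$ \emph{private} names.

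A graph query is a name. The answer is the multiset of names of the neighbours, or $\bot$ if the name is unused. In the \emph{labelled} model, the answer also contains the layers of the vertex and of its neighbours. An algorithm \emph{succeeds} if it queries the name of a vertex in a layer $\ge2h+1$.

\begin{lemma}\label{lem:graph}
Let $M,M'\ge10q$. An algorithm with at most $q$ graph queries in $r'$ rounds succeeds with probability at most
\[
 \frac{2qnM}{M'}+\frac{40q^2}{M}+8q\exp\Big(-\frac{h^2}{18r'}\Big).
\]
In the labelled model, if $r'\le2h$, the success probability is at most the sum of the first two terms.
\end{lemma}
\begin{proof}
\emph{Reduction to a forest.}
Fix the algorithm's randomness and assume that no name is queried twice. We reveal the graph only as needed. A vertex is \emph{exposed} once its name has been returned or, for a public name, queried. At most $5q$ names are ever returned or queried. We process a round in three steps.

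First, call a queried private name a \emph{guess} if it was not returned in an earlier round. Given the past, a guess belongs to a vertex with probability at most $nM/(M'-5q)\le2nM/M'$.

Second, the queried vertices of layer $1$ that are not yet exposed become \emph{roots}.

Third, we reveal the unrevealed edges of the queried vertices one at a time. The far end of such an edge is uniform among the vertices of the adjacent layer that are still free in that matching. It is therefore already exposed with probability at most $5q/(M-5q)\le10q/M$. If it is not, we call it a \emph{child}. A child in layer $1$ has a name that is uniform among the unexposed public names. Any other child has a name that is uniform among the private names not yet returned or queried.

There are at most $q$ guesses and $4q$ revealed edges. So, outside an event of probability at most $2qnM/M'+40q^2/M$, the interaction can be coupled with the \emph{forest experiment}, in which all guesses fail and every revealed edge leads to a new child. In the forest, a vertex queried in round $i$ has depth at most $i-1$, and so lies in a layer $\le i$. This proves the labelled statement.

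\emph{Hiding the direction.}
Now consider the unlabelled model. A queried vertex in layers $2,\dots,n-1$ has three children. Two of them continue the direction, up or down, of the edge by which the vertex was reached. The third reverses it.

Call a vertex a \emph{gate} if it lies in layer $h+1$ and none of its proper ancestors does. Let $\mathcal B$ be the event that a descendant of a gate is created in layer $1$ or layer $2h+1$. All roots lie in layer $1$, so success implies $\mathcal B$.

Modify the experiment by removing the boundary below the gates. That is, descendants of gates have layers in $\mathbb Z$, always have three children when queried, and always receive private names. The two experiments agree until $\mathcal B$ occurs, so $\mathcal B$ has the same probability in both.

In the modified experiment, consider a queried gate or descendant of a gate. The names of its three children are exchangeable, and the choice of the reversing child affects no answer. These choices can therefore be made after the interaction has ended, independently and uniformly.

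Condition on the interaction, and fix a descendant at distance $j\le r'$ from its gate. Let $\omega_0=1$, and let $\omega_1,\dots,\omega_j\in\{\pm1\}$ be the directions of the edges from the gate to it. Each $\omega_i$ equals $\omega_{i-1}$ with probability $2/3$, independently of the past. Hence
\[
 \omega_1+\dots+\omega_i+\tfrac12\omega_i
\]
is a martingale in $i$. Given the past, each increment lies in an interval of length $3$. If the descendant lies in layer $1$ or $2h+1$, the martingale has moved by at least $h-1\ge h/2$. By the Azuma--Hoeffding inequality, this has probability at most $2\exp(-h^2/(18r'))$. A union bound over at most $4q$ descendants finishes the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
Put $q=128(Q+1)$, $M=\lceil120q^2/\epsilon^2\rceil$ and $M'=\lceil6qnM/\epsilon^2\rceil$. Then $\log(M+M')\le C\ell$. We first work in dimension $d_0=\lceil C\ell\rceil$.

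\emph{Step 1: geometry.}
To each public or private name $\alpha$ assign a fixed unit vector $e_\alpha\in\R^{d_0}$, such that $|\inner{e_\alpha}{e_\beta}|\le1/128$ for $\alpha\ne\beta$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Put $a=24\sqrt{d_0}$ and place the vertex named $\alpha$ at $ae_\alpha$. The \emph{tube} of an edge is the set of points within distance $a/8$ of the segment joining its endpoints.

For $|x|\le2a$, let $\mathcal I(x)=\{\alpha:\inner{x}{e_\alpha}\ge a/4\}$. For $|x|>2a$, let $\mathcal I(x)=\emptyset$. If $\mathcal I(x)$ has $j$ elements, then summing their inner products with $x$ gives $ja/4\le2a\sqrt{j+j^2/128}$. Hence $j\le128$.

If $x$ lies in the tube of an edge, then $|x|\le2a$, and $x$ is within $a/8$ of a convex combination in which one endpoint $\alpha$ has weight at least $1/2$. Thus $\inner x{e_\alpha}\ge a/2-a/256-a/8\ge a/4$. We conclude:
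\begin{equation}\label{eq:local}
 \text{every edge whose tube contains $x$ has an endpoint with name in }\mathcal I(x).
\end{equation}

\emph{Step 2: the path.}
Let $g$ be the standard Gaussian density. Choose a smooth radial $\vartheta:\R^{d_0}\to[0,1]$ that equals $1$ on $\{|x|\le a/12\}$ and $0$ on $\{|x|\ge a/8\}$, with $\|\nabla^j\vartheta\|\le Ca^{-j}$ for $j=1,2$ in operator norm. Define
\[
 \chi=\frac{e^{a^2\vartheta}-1}{e^{a^2}-1},\qquad c_\chi=\int g\chi,\qquad \phi=\frac{g\chi}{c_\chi}.
\]
Since $a/12=2\sqrt{d_0}$, Markov's inequality gives $c_\chi\in[3/4,1]$. Differentiating gives
\begin{equation}\label{eq:chi}
 \|\nabla^j\chi\|\le Ca^j(\chi+e^{-a^2}),\qquad j=1,2.
\end{equation}

Given the graph, let $Y:[0,n]\to\R^{d_0}$ be the following random curve. It starts at $Y(0)=0$, and $Y(1)$ is the position of a uniform vertex of layer $1$. From there it repeatedly follows one of the two upward edges, chosen uniformly. It is linear between integer times. Then $|Y|\le a$ and $|\dot Y|\le2a$, and each edge is used with probability $1/(2M)$. With $\E_Y$ denoting expectation over $Y$, put $\delta=32\epsilon^2\le1/2$ and
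\[
 \nu(x)=\frac1n\int_0^n\E_Y\phi(x-Y(s))\,\dd s,\qquad m_t=\delta\,\frac{e^{a^2t}-1}{e^{a^2}-1},\qquad \pi_t=(1-m_t)g+m_t\nu .
\]
In particular $\pi_0=g$. With $F=\nu/g$, we take $\Psi_t=|x|^2/2-\log(1-m_t+m_tF)$.

\emph{Step 3: smoothness.}
The function $F$ is an average, over points $z$ with $|z|\le a$, of
\[
 c_\chi^{-1}e^{\inner xz-|z|^2/2}\,\chi(x-z).
\]
On the support of $\chi(\cdot-z)$, the exponent equals $|z|^2/2+\inner{x-z}z\le5a^2/8$. With \eqref{eq:chi}, this gives
\[
 F\le e^{a^2},\qquad \|\nabla^jF\|\le Ca^j(1+F),\quad j=1,2 .
\]
Since $m_t\le1/2$, we have $m_t(1+F)\le1-m_t+m_tF$. Therefore $\|\nabla^2\Psi_t\|\le L_0\coloneqq Ca^2$.

\emph{Step 4: velocity.}
The function $f=1-\chi/c_\chi$ satisfies $|f|\le1$ and $\int fg=0$. Let $(O_s)$ be the Ornstein--Uhlenbeck semigroup of $g$. Mehler's formula gives $|\nabla O_sf|\le e^{-s}(1-e^{-2s})^{-1/2}$, and the integral of this bound over $s>0$ is less than $2$. Define
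\[
 J_0=-g\int_0^\infty\nabla O_sf\,\dd s,\qquad J_1(x)=\int_0^n\Big(1-\frac sn\Big)\E_Y\big[\dot Y(s)\,\phi(x-Y(s))\big]\dd s .
\]
Then $\nabla\cdot J_0=gf=g-\phi$ and $|J_0|\le2g$. Integration by parts in $s$ gives $\nabla\cdot J_1=\phi-\nu$, and clearly $|J_1|\le2an\,\nu$. Thus $J=J_0+J_1$ satisfies $\nabla\cdot J=g-\nu$, and
\[
 b_t=\dot m_tJ/\pi_t
\]
solves the continuity equation.

We have $\dot m_t\le a^2(m_t+e^{-a^2})$, $\nu\le e^{a^2}g$ and $g\le2\pi_t$. Hence $\dot m_tg\le2a^2\pi_t$ and $\dot m_t\nu\le a^2(m_t\nu+g)\le2a^2\pi_t$. It follows that $|b|\le8a^3n$. Since $\int|J|\le4an$,
\[
 \int_0^1\|b_t\|^2_{L^2(\pi_t)}\dd t=\int_0^1\dot m_t\int|b_t||J|\,\dd x\,\dd t\le32\,\delta a^4n^2 .
\]
As $a^2\le C\ell$ and $n\le4h$, this proves \eqref{eq:hard} with $L_0$ in place of $L$.

\emph{Step 5: simulating the oracle.}
The part of $\nu$ coming from $s\in[0,1]$ is public. An edge with endpoints at $z,z'$ contributes
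\[
 \frac1{2Mn}\int_0^1\phi\big(x-(1-s)z-sz'\big)\dd s .
\]
This expression vanishes outside the tube. It depends neither on the layer nor on the orientation of the edge. By \eqref{eq:local}, $\Psi_t(x)$ and $\nabla\Psi_t(x)$ can therefore be computed from simultaneous unlabelled graph queries to the names in $\mathcal I(x)$. The field $J_0$ is public, and the contribution of an edge to $J_1$ depends in addition only on the layers of its endpoints. So $b_t(x)$ can be computed from labelled queries to the same names.

A sampler with $Q$ queries in $r$ rounds thus yields a graph algorithm. We let it query $\mathcal I(X)$ in one extra round, where $X$ is the sampler's output. It then makes at most $q$ graph queries in $r+1$ rounds.

\emph{Step 6: the sampler misses the upper layers.}
Let $\mathcal G$ be the union of the tubes of the edges with both endpoints in layers $\ge2h+1$. Then $\nu(\mathcal G)\ge h/n\ge1/4$, and so $\pi_1(\mathcal G)\ge8\epsilon^2$.

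If $X\in\mathcal G$, the graph algorithm succeeds, by \eqref{eq:local}. The first two terms in Lemma~\ref{lem:graph} are at most $\epsilon^2/3$ each. In case (a) there is no third term. In case (b) the third term is at most $\epsilon^2/3$ if $c$ is small enough. By averaging, there is a graph for which $X\in\mathcal G$ has probability at most $\epsilon^2$. For that graph,
\[
 H(\pi_1,\law(X))\ge\sqrt8\,\epsilon-\epsilon>\epsilon .
\]

\emph{Step 7: dimension and scale.}
For $d>d_0$, append independent standard Gaussian coordinates with zero velocity, and apply $\mathcal I$ to the first $d_0$ coordinates. Finally, dilate space by the factor $\sqrt{L_0/L}$. The potentials become $L$-smooth, and both left-hand sides in \eqref{eq:hard} keep their values.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $c_1$ be a small absolute constant. If one of the integers $h$ below is less than $2$, the corresponding bound follows from $r+1\ge1$.

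For the first statement, put $\sD_1=\min\{\sqrt{L\Ac}/\epsilon,\sqrt LB\}$ and $h=\lfloor c_1\sD_1/\ell^2\rfloor$. By \eqref{eq:hard}, the hard paths with $u=b$ are admissible instances. Case (a) of Proposition~\ref{prop:hard} gives $r+1\ge c\sD_1/\ell^2$.

Next take $h=\lfloor c_1\sqrt{L\Ec/(\epsilon^2\ell^3)}\rfloor$. The kinetic energy of the hard paths is then at most $\Ec\le\Ac$, so they are admissible with $u=0$. Case (b) gives $r+1\ge cL\Ec/(\epsilon^2\ell^4)$. In both cases $h\le\sD$, so the condition on $\ell$ in the proposition holds. Combining the two bounds with $r+1\ge1$ proves the first statement.

For the second statement, take $\epsilon=1/8$ and $h=\lfloor c_1\sqrt LB_*/\ell^2\rfloor$. Then $|b|\le B_*$ by \eqref{eq:hard}, and case (b) gives $r+1\ge cLB_*^2/\ell^5$.
\end{proof}

\section{A Hellinger version of Girsanov's theorem}
The following estimate is in the spirit of the Hellinger processes of \citet[Chapters IV and V]{js}. We give a direct proof, because we need the expectation under only one of the two laws.

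\begin{lemma}\label{lem:chain}
Let $\Pp,\Pp'$ be the laws of flip processes with kernels $K,K'$. Suppose that $\E_\Pp N<\infty$ and that $|K'_t(p)|$ is bounded. Then
\[
 H^2(\Pp,\Pp')\le8\,\E_\Pp\int_0^1H^2\big(K_t(P_t,\cdot),K'_t(P_t,\cdot)\big)\dd t .
\]
\end{lemma}
\begin{proof}
For finite measures let $\Delta(\mu,\nu)=\int\frac{(\dd\mu-\dd\nu)^2}{\dd\mu+\dd\nu}$. Then $H^2\le\Delta\le2H^2$. Write $K'=yK+K^\perp$ with $K^\perp$ singular to $K$. Under $\Pp$, define
\[
 Z_t=\exp\Big(\int_0^t\big(|K_s(P_s)|-|K'_s(P_s)|\big)\dd s\Big)\prod_{t_i\le t}y_{t_i}(P_{t_i-},x_i).
\]
By \eqref{eq:lik}, $Z_1$ is the density of the part of $\Pp'$ that is absolutely continuous with respect to $\Pp$. Let $G(z)=(1-z)/(1+z)$. Both laws have mass one, so
\[
 \E_\Pp G(Z_1)=\int\frac{\dd\Pp-\dd\Pp'}{\dd\Pp+\dd\Pp'}\,\dd\Pp=\frac12\Delta(\Pp,\Pp').
\]
The functions $G$ and $zG'(z)$ are bounded, and the total jump rates are integrable. We may therefore apply Dynkin's formula to $G(Z_t)$. At $Z_t=z$, the drift is
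\begin{align*}
 \int\big[G(zy)-G(z)\big]\dd K+zG'(z)\big(|K|-|K'|\big)
 =\int\frac{2z^2(y-1)^2}{(1+z)^2(1+zy)}\,\dd K+\frac{2z}{(1+z)^2}|K^\perp| .
\end{align*}
Since $1+zy\ge\min\{1,z\}(1+y)$, this is at most
\[
 2\int\frac{(y-1)^2}{1+y}\dd K+2|K^\perp|=2\Delta(K,K')\le4H^2(K,K').
\]
As $G(Z_0)=0$, the claim follows from $H^2(\Pp,\Pp')\le2\E_\Pp G(Z_1)$.
\end{proof}

\section{Helper Results}
We use the following special case of \citet[Corollary 14]{acv}. Let a potential on $\R^d$ be strongly convex and smooth with condition number at most $3$, and let its minimizer be known. Then its Gibbs measure can be sampled to total variation error $\delta\le1/2$ in $\Oc(\log^2(d/\delta))$ rounds of $\Oc(d/\delta^2)$ gradient queries.

\begin{lemma}[Conditional draws]\label{lem:rgo}
Let Assumption~\ref{ass:pot} hold, and let $\eta=1/(2L)$ and $\theta_0\in(0,1/2]$. There are kernels $S_t$ with
\[
 \sup_t\E_tH^2(R_t(P,\cdot),S_t(P,\cdot))\le\theta_0,
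\]
such that a draw from any $S_t(p,\cdot)$ takes $\Oc(\log^2(d/\theta_0))$ rounds and $\operatorname{poly}(d/\theta_0)$ queries. Alternatively, $S_t$ can be chosen so that a draw takes $\cost(d)\operatorname{polylog}(d/\theta_0)$ expected queries.
\end{lemma}
\begin{proof}
The potential $U(x)=\Psi_t(x)+L|x-p|^2$ of $R_t(p,\cdot)$ satisfies $LI\preceq\nabla^2U\preceq3LI$. A gradient step of size $1/(2L)$ at least halves $|\nabla U|$. Starting from $p$, we reach after $j$ steps a point $x_j$ with $|\nabla U(x_j)|\le2^{-j}|\nabla\Psi_t(p)|$.

The potential $\tilde U=U-\inner{\nabla U(x_j)}{\cdot}$ has the same Hessian as $U$ and the known minimizer $x_j$. Let $\tilde R\propto e^{-\tilde U}$. Let $S_t(p,\cdot)$ be the output law of either sampler, run on $\tilde U$ with total variation error $\delta$. The log-Sobolev inequality for $R_t(p,\cdot)$ gives $\KL(\tilde R|R_t(p,\cdot))\le|\nabla U(x_j)|^2/(2L)$. Hence
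\[
 H^2(R_t(p,\cdot),S_t(p,\cdot))\le4^{-j}|\nabla\Psi_t(p)|^2/L+4\delta .
\]
Integration by parts gives the standard bound $\E_t|\nabla\Psi_t(X)|^2\le Ld$. So $\E_t|\nabla\Psi_t(P)|^2\le2Ld+2L^2\eta d=3Ld$, and the averaged error is at most $3d\,4^{-j}+4\delta$. It remains to take $\delta=\theta_0/8$ and $j=\lceil\log_4(6d/\theta_0)\rceil$.
\end{proof}

\end{document}
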